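# Federated Reinforcement Learning without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Reinforcement Learning (FRL), $N$ agents learn a policy together while up to $f$ of them may send arbitrary messages. Existing guarantees require $f<N/2$, and they give only a constant speedup once $f$ is proportional to $N$. We show that neither restriction is inherent. For episodic MDPs with $S$ states, $A$ actions and horizon $H\gtrsim\log S$, every $N/4\le f<N$ and all small $\epsilon$, the minimax number of episodes per agent needed to find an $\epsilon$-optimal policy is

$$\tilde\Theta\left(\frac{H^2}{\epsilon^2}\min\left\{HSA,\ \frac{HSA+f}{N-f}+\min\{HS,\sqrt{HSA}\}\right\}\right).$$

For $f\ge N/2$, one agent is assumed to be known to be honest; otherwise the server cannot succeed. The honest agents can therefore keep a linear speedup even as a vanishing minority. We also prove global convergence for general policy parametrizations with any number of adversaries.

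## 1 Introduction

Reinforcement Learning (RL) asks an agent to find a good policy by interacting with an unknown environment. Interaction is usually the main expense. FRL divides it among many agents that report to a server, in the hope that $N$ agents each need $N$ times fewer episodes.

Some agents may be faulty or malicious. In the Byzantine model they collude, know the environment, and send whatever they like. Ganesh et al. (2024) proved that federated policy gradient still converges globally in this model, using $\tilde O(\epsilon^{-2}(1/N+f^2/N^2))$ trajectories per agent when $f<N/2$.

Bounds of this form suggest that the benefit of collaboration disappears when $f$ is proportional to $N$, and they stop applying at $f=N/2$. Yet an open system cannot guarantee an honest majority, since an attacker can register many identities.

**Related Works:**

**1. Global convergence and FRL without adversaries:** Ding et al. (2022) derive gradient domination for Fisher-non-degenerate policies, and Fatkhullin et al. (2023) use it to obtain an $\tilde O(\epsilon^{-2})$ rate. In tabular MDPs, one agent needs $\Omega(H^3SA/\epsilon^2)$ episodes (Domingues et al., 2021). Honest agents can share the cost of exploration (Labbi et al., 2024).

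**2. Byzantine fault tolerance in RL:** Fan et al. (2021) find stationary policies using a server that also samples trajectories. Chen et al. (2023) treat tabular exploration with $f<N/3$. Mitra et al. (2022) treat linear bandits, and Maity and Mitra (2026) treat Q-learning with given behavior policies, both with $f<N/2$. The last three bounds carry the factor $1/N+f^2/N^2$ familiar from stochastic optimization (Alistarh et al., 2018).

**3. Adversarial majorities:** Charikar et al. (2017) introduced learning from mostly untrusted data together with a small trusted sample. Dishonest majorities have also been handled in search (Awerbuch et al., 2005), bandits (Awerbuch and Kleinberg, 2008; Vial et al., 2021) and downloading a bit string (Augustine et al., 2024). In these last problems, a claim about one object can be checked by probing that object. In an MDP, a lie can be spread over many rarely visited states, each of which is too expensive to check separately.

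**Main Contributions:** We study the following question:

*How much can honest agents gain from collaboration when any number of the other agents are adversarial?*

1. We give an algorithm for tabular MDPs that tolerates every $f<N$ (Theorem 4.2). Its leading term contains $(HSA+f)/(N-f)$. Thus the honest agents share the work, and each adversary adds only as much work as one more state-action pair.
2. We prove a matching lower bound for all $N/4\le f<N$ (Theorem 4.3). The leading term is optimal in $S,A,H,N,f$ and $\epsilon$ simultaneously, up to logarithms.
3. We construct an aggregator that estimates many expectations at once, at a cost that depends only logarithmically on the number of adversaries (Lemma 5.1). It yields global convergence for general parametrizations without an honest majority (Theorem 4.7).

These results concern sample complexity. Our algorithms are not computationally efficient.

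## 2 Problem Setup

An episodic MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state. At step $h$, the reward in $[0,1]$ and the next state are drawn from an unknown distribution that depends on $(h,s,a)$. Let $J(\pi)$ be the expected return of policy $\pi$ and $J^*=\max_\pi J(\pi)$. A policy is $\epsilon$-optimal if $J^*-J(\pi)\le\epsilon$.

A server communicates in rounds with $N$ agents, each holding an independent copy of the MDP. An unknown set of at most $f$ agents, fixed in advance, is adversarial. The others are *good* and follow the protocol. The server knows $f$.

The adversaries know the MDP and the algorithm. They see all messages, samples and random choices made so far, including those of the current round. They cannot see future randomness. Missing or malformed messages are replaced by defaults.

The sample complexity is the largest number of episodes that any agent is asked to play. We write

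$$g=N-f,\qquad X=HS,\qquad Z=HSA,\qquad D=\min\{X,\sqrt Z\}.$$

For target accuracy $\epsilon\le1$ and failure probability $\delta$, let $L=\lceil C_0\ln(2NZ/(\epsilon\delta))\rceil$, where $C_0$ is a large absolute constant. The notation $\tilde O$ hides fixed powers of logarithms of the problem parameters.

A *statistic* is a known real function of an episode. Suppose it has variance at most $v$ and absolute value at most $R$. Set

$$b(v,R,\Delta)=\left\lceil 2v/\Delta^2+2R/\Delta\right\rceil. \tag{1}$$

By Bernstein's inequality, its average over at least $\ell\,b(v,R,\Delta)$ independent episodes is within $\Delta$ of its mean, except with probability $2e^{-\ell}$.

## 3 Proposed Algorithm

The server has one reliable but weak source of estimates, which we call the *anchor*. If $f<N/2$, the anchor returns the median of the averages reported by all agents. Otherwise, it returns the average reported by one trusted agent. In both cases the answer lies between the averages of two good agents (possibly the same one). It therefore has the accuracy available to a single agent.

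**Aggregation at the Server:** Suppose we need the means of a large finite set $\Phi$ of statistics under a given mixture of policies. The anchor alone would pay a factor $\ln|\Phi|$. Algorithm 1 repeatedly replaces $\Phi$ by the statistics on which groups of agents disagree most, until the anchor can afford the remainder.

> **Algorithm 1: Cascade aggregation**
>
> Input: $\Phi$ and a batch size $m$. Set $\Phi_1=\Phi$, $q=1+\lceil\log_2g\rceil$ and $k_j=\lceil g/2^{j-1}\rceil$.
>
> 1. For $j=1,\dots,q$:
>    - Every agent plays $m$ fresh episodes and reports its averages on $\Phi_j$.
>    - For each set $C$ of $k_j$ agents, let $E_{j,C}$ be the mean of their reports.
>    - For each ordered pair $(C,C')$, put into $\Phi_{j+1}$ one $\phi\in\Phi_j$ that maximizes $|E_{j,C}(\phi)-E_{j,C'}(\phi)|$.
> 2. Obtain estimates $\hat E_{q+1}$ on $\Phi_{q+1}$ from the anchor, using $m$ fresh episodes.
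> 3. For $j=q,\dots,1$, set
> $$\rho_{j,C}=\max_{\phi\in\Phi_{j+1}}|E_{j,C}(\phi)-\hat E_{j+1}(\phi)|,\qquad \hat E_j(\phi)=\min_C\{E_{j,C}(\phi)+\rho_{j,C}\}\quad(\phi\in\Phi_j).$$
> 4. Return $\hat E_1$.

Enumerating subsets of the data is a standard device in robust learning (see Ben-David et al., 2023). Pairwise witnesses come from minimum distance estimation (Devroye and Lugosi, 2001), and Step 3 uses the extension formula of McShane (1934). What we add is a recursion in which the errors accumulate additively.

**Auditing by the Agents:** Exploration may involve more policies than one agent can afford to run. We organize these policies in tables.

**Definition 3.1 (Table).** An $M\times w$ table with parameters $(\bar v,R)$ has a policy $\pi_i$ for each of its $M$ rows. Each of the $w$ entries $e$ of row $i$ has a statistic $Y_e$ with unknown mean $\nu_e=\mathbb E_{\pi_i}Y_e$. For every set $C$ of entries in row $i$ and all signs $\sigma_e\in\{\pm1\}$,

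$$\mathbb E_{\pi_i}\Big(\sum_{e\in C}\sigma_eY_e\Big)^2\le\frac{\bar v|C|}{w},\qquad \sum_{e\in C}|Y_e|\le R. \tag{2}$$

Algorithm 2 estimates $\nu$ and flags a set $F$ of entries to be estimated again later. It caps the number of complaints an agent may make, an idea used in collaborative search (Awerbuch et al., 2005).

> **Algorithm 2: Audit of a table at accuracy $\tau$**
>
> Set $b=b(\bar v,R,\tau)$, $\Delta=\tau/w$, $F=\emptyset$, and
> $$t=\left\lceil \frac{Mw}{g}+\min\{M,w\}+\frac{36L^3N}{g}\right\rceil,\qquad k=\max\{w,\lceil Mw/t\rceil\}.$$
>
> 1. **Draft.** Use Algorithm 1, with a uniformly random row in each episode, to estimate every signed average of $k$ entries of $\nu$ within $\Delta$. Choose a vector $y$ whose signed averages are all within $\Delta$ of these estimates. If $M\le t$, return $(y,\emptyset)$.
> 2. **Lists.** For each row, draw $\lceil LN/g\rceil$ agents independently and uniformly. Each plays $Lwb$ episodes of that row's policy and reports its averages for the row. The reports form the row's list.
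> 3. **Complaints.** Let $p=1+\lfloor\log_2w\rfloor$ and $a_j=(2+10j)\Delta$. For $j=1,\dots,p$, set $c=2^{p-j}$, $c'=\lceil c/3\rceil$ and $r=\lceil tc/w\rceil$, and proceed as follows.
>    - Create $\lceil2LMN/(gr)\rceil$ ballots. Each contains $r$ independent uniform rows and goes to an independent uniform agent.
>    - For each row on its ballot, the agent plays $L\lceil wb/c'\rceil$ episodes and selects a vector $\tilde y$ from the row's list by the test in Appendix A.2. It forms the set $E$ of entries $e\notin F$ of that row with $|\tilde y_e-y_e|>a_{j-1}+5\Delta$. It reports $E$ if $|E|\ge2c'-1$.
>    - The server ignores ballots that report more than $6Lc$ entries. It adds all other reported entries to $F$.
> 4. Return $(y,F)$.

**The Learning Algorithm:** The outer loop is policy elimination with a crude model, as in Qiao et al. (2022) and Zhang et al. (2022). Policies are evaluated in doubly robust form (Jiang and Li, 2016).

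> **Algorithm 3: Audited policy elimination**
>
> Divide rewards by $H$, and let $\Pi$ contain all deterministic Markov policies. For $\varepsilon=1,\frac12,\frac14,\dots$, while $\varepsilon>\epsilon/H$:
>
> 1. Use the anchor to obtain crude occupancy measures, a reference value function and variance bounds (Appendix A.4).
> 2. Arrange the unknown Bellman residuals in tables and audit them. Repeat on the unresolved entries until none remain (Appendix A.3).
> 3. Compute $\hat J$ by (9), and keep the policies with $\hat J(\pi)\ge\max_{\Pi}\hat J-\varepsilon/4$.
>
> Return any remaining policy.

If a required choice does not exist, or the episode budget of Theorem 4.2 would be exceeded, the algorithm stops with an arbitrary policy.

## 4 Assumptions and Main Result

**Assumption 4.1.** Either $f<N/2$, or the server knows that agent 1 is good.

**Comments on Assumption 4.1:** If $f\ge N/2$ and nobody is trusted, two groups of $g$ agents can behave as good agents would in two different MDPs. The server cannot then tell which MDP is real. The trusted agent has the same episode budget as everyone else, and it may be the server itself, as in Fan et al. (2021).

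Define

$$\Gamma=\min\left\{Z,\ \frac{Z+f}{N-f}+D\right\}.$$

**Theorem 4.2.** *Let $0\le f<N$ and let Assumption 4.1 hold. With probability at least $1-\delta$, Algorithm 3 returns an $\epsilon$-optimal policy using*

$$\tilde O\left(\frac{H^2\Gamma}{\epsilon^2}+\frac{H^7S^6A}{\epsilon}\right)$$

*episodes per agent. If $f\ge N/2$ and $N/g>Z$, the algorithm is run with agent 1 alone.*

**Theorem 4.3.** *There is an absolute constant $c_0>0$ with the following property. Let $S\ge4$, $A\ge2$, $H\ge6\log_2S$, $N/4\le f<N$ and $\epsilon\le c_0H/\ln^2(NZ)$. Suppose a protocol uses at most $T$ episodes per agent and returns an $\epsilon$-optimal policy with probability at least $0.9$, for every MDP and every adversary. Then*

$$T\ge\frac{c_0H^2\Gamma}{\epsilon^2\ln^2(NZ)}.$$

*This holds even if agent 1 is trusted and communication is unlimited.*

| Result | Setting | Adversaries | Leading term per agent, up to logarithms |
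|---|---|---|---|
| Ganesh et al. (2024) | General parametrization | $f<N/2$ | $\epsilon^{-2}(1/N+f^2/N^2)$ |
| Chen et al. (2023) | Tabular | $f<N/3$ | $H^4S^2A\,\epsilon^{-2}(1/N+f^2/N^2)$ |
| Theorem 4.2 | Tabular | $f<N$ | $H^2\Gamma/\epsilon^2$ |
| Theorem 4.3 (lower bound) | Tabular | $N/4\le f<N$ | $H^2\Gamma/\epsilon^2$ |

*Table 1. The first row omits problem-dependent constants. The second is converted from a regret bound.*

**Remark 4.4.** The first term of Theorem 4.2 dominates when $\epsilon\le1/(H^5S^6A)$, a threshold we have not optimized. If $g\le D$ and $f\le Z$, this term is $\tilde O(H^3SA/(g\epsilon^2))$. That is the optimal cost for $g$ agents with no adversaries at all. For example, when $A\le HS$, a group of $\sqrt Z$ good agents keeps its full speedup among $Z$ adversaries. With one trusted agent, the rate has no discontinuity at $f=N/2$.

The trusted agent can be removed if each good agent only needs a policy for itself.

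**Corollary 4.5.** *Without Assumption 4.1, all good agents can obtain $\epsilon$-optimal policies with probability $1-\delta$, at $\tilde O(N/g)$ times the cost in Theorem 4.2. In particular, the same rate holds whenever a constant fraction of the agents is good.*

*Proof.* Draw $\lceil(N/g)\ln(3/\delta)\rceil$ agents uniformly. One is good, except with probability $\delta/3$. Run the algorithm once with each drawn agent as the trusted one, at accuracy $\epsilon/2$ and failure probability $\delta/3$, and broadcast the outputs. Each agent evaluates every output within $\epsilon/4$, using $\tilde O(H^2/\epsilon^2)$ of its own episodes per output, and keeps the best. ∎

We next allow arbitrary state and action spaces, with returns in $[0,1]$ and policies $\pi_\theta$, $\theta\in\mathbb R^d$.

**Assumption 4.6.** The function $\log\pi_\theta(a|s)$ is continuously differentiable in $\theta$. There are $0<\mu\le B$, $\Lambda>0$ and $\varepsilon_0\ge0$ such that, for all $\theta$, the score $\psi_\theta=\sum_h\nabla\log\pi_\theta(a_h|s_h)$ and the value satisfy

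$$\|\psi_\theta\|\le B,\qquad \mathbb E_\theta[\psi_\theta\psi_\theta^\top]\preceq\Lambda I,\qquad \|\nabla J(\theta)\|\ge\mu\,(J^*-\varepsilon_0-J(\theta)).$$

The last condition is gradient domination. In the discounted setting it follows from the assumptions of Ganesh et al. (2024), with $\varepsilon_0=\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$ (Ding et al., 2022).

**Theorem 4.7.** *Under Assumptions 4.1 and 4.6, for every $f<N$, the server can find $\theta$ with $J^*-J(\theta)\le\varepsilon_0+\epsilon$ with probability $1-\delta$. The number of episodes per agent is*

$$\tilde O\left(\Big(1+\frac{d}{N-f}\Big)\Big(\frac{B\Lambda}{\mu^3\epsilon^2}+\frac{B^2}{\mu^2\epsilon}\Big)\right).$$

When the Fisher matrix is well conditioned, $d\Lambda$ is the order of the total variance of the score. This variance is divided among the good agents, and the adversaries add only the variance of one direction. We do not claim that the dependence on $B$ and $\mu$ is optimal.

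## 5 Proof Outline for Theorem 4.2

**Key step:** Some set of $g$ agents is entirely good, and its pooled report is accurate. There are at most $N^g$ candidate sets, so comparing them requires at most $N^{2g}$ statistics. These can be estimated by $g/2$ good agents at a logarithmic cost each. The resulting comparison problem needs only $g/4$ agents, and so on.

**Lemma 5.1.** *Let the statistics in $\Phi$ have variance at most $v$ and absolute value at most $R$. Under Assumption 4.1, Algorithm 1 with a suitable $m$ estimates all their means within $\Delta$, with probability at least $1-\delta$. The number of episodes per agent is*

$$O\left(b(v,R,\Delta)\,\ln^3(2g)\left(\frac{\ln|\Phi|}{g}+\ln\frac{2N}{\delta}\right)\right).$$

*Proof.* Set $\eta=\Delta/(2q+1)$, $\ell=\ln(2N(q+1)/\delta)$ and $m=b(v,R,\eta)\lceil\ln|\Phi|/g+5\ell\rceil$. For each $j$, fix in advance a set $C_j$ of $k_j$ good agents.

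For $2\le j\le q$ we have $|\Phi_j|\le N^{2k_{j-1}}\le N^{4k_j}$. Hence $k_jm\ge b(v,R,\eta)(\ln|\Phi_j|+\ell)$ for every $j\le q$. The set $\Phi_j$ is determined before the episodes of round $j$ are drawn. So $E_{j,C_j}$ is accurate within $\eta$ on $\Phi_j$, except with probability $2e^{-\ell}$. Since $|\Phi_{q+1}|\le N^2$, a union bound over statistics and good agents gives the same guarantee for the anchor. All these events hold together with probability at least $1-\delta$.

Let $e_j$ be the largest error of $\hat E_j$ on $\Phi_j$. Then $e_{q+1}\le\eta$ and $\rho_{j,C_j}\le\eta+e_{j+1}$. For every $C$, the largest disagreement between $E_{j,C}$ and $E_{j,C_j}$ is attained in $\Phi_{j+1}$. It is therefore at most $\rho_{j,C}+\rho_{j,C_j}$. This gives, for all $\phi\in\Phi_j$,

$$E_{j,C}(\phi)+\rho_{j,C}\ge E_{j,C_j}(\phi)-\rho_{j,C_j}.$$

Minimizing over $C$, and also taking $C=C_j$, shows that $|\hat E_j(\phi)-E_{j,C_j}(\phi)|\le\rho_{j,C_j}$. Hence $e_j\le e_{j+1}+2\eta$, and $e_1\le(2q+1)\eta=\Delta$. ∎

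The coefficient of $e_{j+1}$ in this recursion is one. The usual analysis of selecting the closest candidate gives coefficient two, which over $\log_2g$ rounds would cancel the speedup.

**Detailed Outline:** The rest of the proof has three steps. Each lemma holds on the high-probability event described in Appendix A.1.

**1. Resolving half of a table.** The draft in Algorithm 2 has few wrong entries. Good agents therefore have few complaints, and the server can cap the complaints on each ballot. Under this cap, the adversaries cannot flag more than half the table. They also cannot remove a good agent's complaint.

**Lemma 5.2.** *Algorithm 2 returns $(y,F)$ with $|F|\le Mw/2$. Every set $C$ of at most $4w$ entries outside $F$ satisfies $\sum_{e\in C}|y_e-\nu_e|\le48L\tau$. The number of episodes per agent is*

$$\tilde O\left(b(\bar v,R,\tau)\left(\frac{Mw+N}{g}+\min\{M,w\}\right)\right).$$

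**2. Covering all policies by tables.** Consider $U$ items. Each policy $\pi\in\Pi$ has a known set $I(\pi)$ of at most $X$ items, and every item belongs to some $I(\pi)$. For $e\in I(\pi)$, let $Y_e^\pi$ be a statistic with mean $\nu_e^\pi$ under $\pi$. Suppose known numbers $v_e\ge0$ satisfy, for all $\pi$, all $C\subseteq I(\pi)$ and all signs,

$$\mathbb E_\pi\Big(\sum_{e\in C}\sigma_eY_e^\pi\Big)^2\le\sum_{e\in C}v_e,\qquad \sum_{e\in I(\pi)}v_e\le\bar v,\qquad \sum_{e\in I(\pi)}|Y_e^\pi|\le R. \tag{3}$$

**Lemma 5.3.** *Let (3) hold and $U\le ZL$. For every item $e$, the server can compute a policy $o(e)$ with $e\in I(o(e))$ and an estimate $\hat\nu_e$, such that*

$$\sum_{e\in I(\pi)}|\hat\nu_e-\nu_e^{o(e)}|\le\varepsilon/16\qquad\text{for all }\pi\in\Pi.$$

*Each agent plays $\tilde O\big(b(\bar v,R,\varepsilon)\,((U+N)/g+\min\{X,\sqrt U\})\big)$ episodes.*

**3. Obtaining the final bound.** In the MDP, an item is a state-action pair together with the scale of its visitation probability. Let $\Gamma'=(Z+N)/g+D$.

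**Lemma 5.4.** *Divide rewards by $H$, and suppose every policy in $\Pi$ is $\varepsilon$-optimal. One phase of Algorithm 3 gives $|\hat J(\pi)-J(\pi)|\le\varepsilon/8$ for all $\pi\in\Pi$. Each agent plays*

$$\tilde O\left(\Gamma'/\varepsilon^2+(\Gamma'X^4+X^5Z)/\varepsilon\right)$$

*episodes.*

*Proof of Theorem 4.2.* Initially, all policies are $1$-optimal in the rescaled MDP. By Lemma 5.4, each elimination keeps an optimal policy and leaves only $\varepsilon/2$-optimal policies. The output is thus $\epsilon$-optimal in the original MDP.

If $f\ge N/2$ and $N/g>Z$, we run the algorithm with $N=g=1$. Then $\Gamma'=O(Z)$, while the original $\Gamma$ equals $Z$. Otherwise $N/g\le\max\{2,Z\}$, so again $\Gamma'=O(Z)$. As $\Gamma'=(Z+f)/g+1+D$, we have $\Gamma'=O(\Gamma)$ in both cases. Summing the geometrically increasing phase costs gives $\tilde O(H^2\Gamma/\epsilon^2+HX^5Z/\epsilon)$. ∎

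## 6 Summary

We determined the leading term of the minimax sample complexity of tabular FRL, up to logarithms, when between a quarter and all but one of the agents are adversarial. One trusted agent with an ordinary budget replaces an honest majority, and the good agents keep a linear speedup over a wide range of parameters. The same aggregator gives global convergence with general parametrization.

Three questions remain open: achieving these rates in polynomial time, reducing the $1/\epsilon$ term in Theorem 4.2, and removing the factor $N/g$ in Corollary 4.5.

## A Proof details

### A.1 Notations

Besides (1), we use the following Chernoff bound. If $W$ is a sum of independent variables in $[0,a]$, then

$$\mathbb P(W>2\,\mathbb EW+a\ell)\le e^{-\ell}. \tag{4}$$

In A.2–A.4, every probabilistic claim concerns fresh episodes or fresh random assignments. Given the past, each claim fails with probability at most $2e^{-L}$; Lemma 5.1 is called with failure probability $e^{-L}$. The total number of claims is bounded by a fixed polynomial in $N$, $Z$ and $L$. For $C_0$ large enough, they all hold with probability at least $1-\delta$, and we work on this event.

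### A.2 Proof of Lemma 5.2

**The draft.** For a signed set $C$ of $k$ entries and a uniformly drawn row $i$, use the statistic

$$\phi_C=\frac Mk\sum_{e\in C\cap\text{row }i}\sigma_eY_e.$$

Its mean is $k^{-1}\sum_{e\in C}\sigma_e\nu_e$. By (2), its second moment is at most $M\bar v/(kw)$, and $|\phi_C|\le MR/k$. At tolerance $\Delta=\tau/w$, the quantity (1) is therefore at most $2Mwb/k$. There are at most $(2Mw)^k\le e^{kL}$ such statistics. By Lemma 5.1, the cost per agent is

$$O\left(L^4\,\frac{Mwb}{k}\Big(1+\frac kg\Big)\right)=O(L^4bt).$$

The vector $\nu$ is a feasible choice of $y$. For any feasible $y$, the $k$ largest values of $|y_e-\nu_e|$ have average at most $2\Delta$.

If $M\le t$, then $k=w$. Any $4w$ entries then have total error at most $8\tau$, and we are done.

Assume from now on that $M>t$. Since $t\ge\min\{M,w\}$, we have $w\le t$. Also $k=\lceil Mw/t\rceil$. Call an entry *wrong* if $|y_e-\nu_e|>2\Delta$. At most $k-1<Mw/t$ entries are wrong.

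**The lists.** Each row draws a good agent, except with probability $e^{-L}$. Since $b(\bar v/w,R,\Delta)\le wb$, that agent reports a vector $y^*$ within $\Delta$ of $\nu$ in every entry of the row. By (4), an agent is drawn $O(L(M/g+1))$ times in total. Its cost is $O(L^2b(Mw/g+w))=O(L^2bt)$.

**The test.** Fix a step $j$ and a row. Consider each pair of list vectors that differ by more than $4\Delta$ in at least $c'$ entries. Choose $c'$ such entries, and let $\chi$ be their average, signed according to the difference. The values of $\chi$ on the two vectors differ by more than $4\Delta$.

The corresponding statistic has second moment at most $\bar v/(wc')$ and absolute value at most $R/c'$. With its $L\lceil wb/c'\rceil$ episodes, a good agent thus estimates every $\chi(\nu)$ within $\Delta$. It selects any list vector $\tilde y$ that agrees with all these estimates within $2\Delta$.

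The vector $y^*$ passes this test. Two passing vectors differ by more than $4\Delta$ in fewer than $c'$ entries. Hence

$$|\tilde y_e-\nu_e|\le5\Delta\quad\text{for all but at most }c'-1\text{ entries of the row.} \tag{5}$$

**The complaints.** We prove by induction that after step $j$,

$$\text{every row has fewer than }2^{p-j}\text{ entries }e\notin F\text{ with }|y_e-\nu_e|>a_j. \tag{6}$$

For $j=0$ this holds because $w<2^p$. At step $j\ge1$ we have $1\le c\le w\le t$. Consequently $tc/w\le r\le2tc/w$ and $r\le t<M$.

Consider a set $E$ formed by a good agent. Apart from the exceptions in (5), every entry of $E$ has draft error greater than $a_{j-1}\ge2\Delta$. The induction hypothesis therefore gives $|E|<2c+c'\le3c$. Moreover, if $E$ is reported, its row has at least $c'$ wrong entries.

At most $Mw/(tc')\le3Mw/(tc)$ rows have that many wrong entries. Counted with multiplicity, a ballot contains at most $3rw/(tc)\le6$ of these rows in expectation. By (4), it contains at most $12+L\le2L$. So a good agent reports at most $6Lc$ entries per ballot, and none of its ballots is ignored.

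A given ballot contains a given row and goes to a good agent with probability at least $gr/(2NM)$. Thus every row is examined by a good agent, except with probability $e^{-L}$ per row. By (5), that agent's set $E$ contains all but at most $c'-1$ of the row's unflagged entries with error above $a_j=a_{j-1}+10\Delta$.

If $E$ is reported, at most $c'-1<c$ such entries remain unflagged. If it is not reported, there were at most $(2c'-2)+(c'-1)<c$ of them. This proves (6).

At $j=p$, every unflagged entry has error at most $a_p\le12L\Delta$. Any $4w$ such entries have total error at most $48L\tau$.

**Number of flags and cost.** Step $j$ has at most $3LMN/(gr)$ ballots. Whatever the adversaries report, it flags at most

$$6Lc\cdot\frac{3LMN}{gr}\le\frac{18L^2N}{g}\cdot\frac{Mw}{t}\le\frac{Mw}{2L}$$

entries. Since $p\le L$, we obtain $|F|\le Mw/2$.

In each step, an agent receives at most $3LMw/(gt)\le3L$ ballots in expectation, and at most $7L$ by (4). A ballot costs $rL\lceil wb/c'\rceil\le12Lbt$ episodes. The total cost of Algorithm 2 is $O(L^4bt)$, as claimed. ∎

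### A.3 Proof of Lemma 5.3

Initially, all items are active. We partition the active items greedily, as in universal set cover (Jia et al., 2005). Repeatedly choose a policy whose set contains the most uncovered active items. These items form a block owned by that policy.

For each power of two $n\le X$, collect the blocks with size in $[n,2n)$. Set $w=\lceil n/2\rceil$. From each of these blocks, take the $w$ items with the smallest $v_e$ as one row, using the owner's policy and statistics.

Each block has at least $2w-1$ items. For each selected item $e$, at least $w$ items of its block thus have weight at least $v_e$, so $v_e\le\bar v/w$. By (3), the rows form a table with parameters $(\bar v,R)$.

Every $I(\pi)$ meets this table in at most $4w$ entries. Indeed, when the first block of size below $2n$ was chosen, every policy had fewer than $2n\le4w$ uncovered active items.

Audit each table. For each unflagged entry $e$, set $\hat\nu_e=y_e$, let $o(e)$ be its owner, and deactivate it. The tables contain at least a quarter of the active items, so at least an eighth of the active items are deactivated. Repeat the construction on the rest.

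After $O(L)$ repetitions no item is active, and $O(L^2)$ tables have been audited. By Lemma 5.2, each table contributes at most $48L\tau$ to the error of any policy. Taking $\tau$ to be a small constant multiple of $\varepsilon/L^3$ gives the required accuracy. Every table has $Mw\le U$ and $\min\{M,w\}\le\min\{X,\sqrt U\}$, which gives the cost. ∎

### A.4 Proof of Lemma 5.4

Write $x=(h,s)$ for a state tagged by its step, and $z=(x,a)$. There are $X$ tagged states and $Z$ pairs. Let $d^\pi$ denote visitation probabilities, and let $V^\pi$, $V^*$ and $Q^*$ be the usual value functions. They take values in $[0,1]$. Set

$$\lambda=\frac{10^{-4}}{X^2},\qquad \zeta=\frac{10^{-3}\varepsilon}{X},\qquad \rho=\frac{\lambda}{4H},\qquad \eta=\frac{\zeta}{4HS^2}.$$

**Step 1: Occupancy measures.** We construct a kernel $\hat P\le P$, one step at a time. Let $\hat d^\pi\le d^\pi$ be its occupancy measures.

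For each pair $z$ at step $h<H$, choose $\pi_z\in\Pi$ maximizing $\hat d^\pi(z)$. Put $q_z=d^{\pi_z}(z)$ and $q_{zx'}=q_zP(x'|z)$. These are means of indicators under $\pi_z$. By (1), with $O(L/(\rho\eta))$ episodes the anchor estimates each such mean $q$ within $\rho q+\eta$. Define

$$\hat P(x'|z)=\frac{1-\rho}{1+\rho}\cdot\frac{(\hat q_{zx'}-\eta)_+}{\hat q_z+\eta}.$$

In the second fraction, the numerator is at most $(1+\rho)q_{zx'}$ and the denominator is positive and at least $(1-\rho)q_z$. Hence $\hat P\le P$.

For the other direction, let $\kappa=q_z/(q_z+2\eta)$, so that $\kappa q_{zx'}\ge q_{zx'}-2\eta$. Then

$$q_z\hat P(x'|z)\ge\frac{(1-\rho)\kappa}{(1+\rho)^2}\big((1-\rho)q_{zx'}-2\eta\big)\ge(1-4\rho)q_zP(x'|z)-4\eta.$$

For $\pi\in\Pi$ we have $\hat d^\pi(z)\le\hat d^{\pi_z}(z)\le q_z$. The inequality between the outer terms therefore also holds with $\hat d^\pi(z)$ in place of $q_z$.

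Let $u_h=\sum_{x\text{ at step }h}\big((1-4\rho)^{h-1}d^\pi(x)-\hat d^\pi(x)\big)_+$. A deterministic policy uses $S$ pairs at each step, so $u_1=0$ and $u_{h+1}\le u_h+4S^2\eta$. Thus $u_h\le\zeta$. For all states and pairs, it follows that

$$0\le d^\pi-\hat d^\pi\le\lambda d^\pi+\zeta,\qquad\text{and hence}\qquad d^\pi-\hat d^\pi\le2\lambda\hat d^\pi+2\zeta. \tag{7}$$

This step costs $\tilde O(Z/(\rho\eta))=\tilde O(X^5Z/\varepsilon)$ episodes.

**Step 2: Reference values.** For each $x$, choose $\pi_x\in\Pi$ maximizing $\hat d^\pi(x)$. Put $p_x=d^{\pi_x}(x)$ and $n_x=p_xV^{\pi_x}(x)$. Under $\pi_x$, these are the means of the indicator of visiting $x$, and of that indicator times the remaining return. The anchor estimates both within $X\varepsilon$, at total cost $\tilde O(\varepsilon^{-2}+X)$.

Choose $V(x)\in[0,1]$ minimizing $|\hat p_xV(x)-\hat n_x|$, and let $V=0$ after step $H$. The minimum is at most $2X\varepsilon$, so $p_x|V(x)-V^{\pi_x}(x)|\le4X\varepsilon$.

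Switching from $\pi_x$ to an optimal policy on reaching $x$ gains $p_x(V^*(x)-V^{\pi_x}(x))$. This gain is at most $\varepsilon$. By (7), $d^\pi(x)\le2(p_x+\zeta)$ for all $\pi\in\Pi$. Combining these facts,

$$d^\pi(x)|V(x)-V^*(x)|\le11X\varepsilon.$$

Define

$$\xi_h=r_h+V(x_{h+1})-V(x_h),\qquad \beta(z)=\mathbb E[\xi_h\mid z_h=z],\qquad m(z)=\mathbb E[\xi_h^2\mid z_h=z].$$

Then $|\xi_h|\le2$, and $\sum_h\xi_h$ equals the return minus $V(x_1)$. For $z=(x,a)$,

$$|\beta(z)|\le V^*(x)-Q^*(z)+|V-V^*|(x)+\sum_{x'}P(x'|z)|V-V^*|(x').$$

The terms $V^*(x)-Q^*(z)$, weighted by $d^\pi(z)$, sum to $J^*-J(\pi)\le\varepsilon$. Therefore, for $\pi\in\Pi$,

$$J(\pi)=V(x_1)+\sum_zd^\pi(z)\beta(z),\qquad \sum_zd^\pi(z)|\beta(z)|\le23X^2\varepsilon. \tag{8}$$

In particular, $\sum_zd^\pi(z)\beta(z)^2\le46X^2\varepsilon$. The variables $\xi_h-\beta(z_h)$ are martingale differences, and $|\sum_h\xi_h|\le1$. Hence

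$$\sum_zd^\pi(z)m(z)=\mathbb E_\pi\Big(\sum_h(\xi_h-\beta(z_h))\Big)^2+\sum_zd^\pi(z)\beta(z)^2\le2+46(2H+1)X^2\varepsilon.$$

**Step 3: Items and variance bounds.** Let $I(\pi)$ consist of the pairs $e=(z,j)$, with $j\ge0$ an integer, such that

$$\hat d^\pi(z)>\zeta\qquad\text{and}\qquad 2^{-j-1}<\hat d^\pi(z)\le2^{-j}.$$

Then $|I(\pi)|\le X$, and there are $U\le ZL$ items. If $z$ is at step $h$, define

$$Y_e^\pi=\frac{2^{-j}}{\hat d^\pi(z)}\mathbf 1\{z_h=z\}\,\xi_h.$$

The prefactor is less than $2$, so we may take $R=4H$. Split each $\xi_h$ into its martingale difference and $\beta(z_h)$. Orthogonality and the Cauchy–Schwarz inequality give

$$\mathbb E_\pi\Big(\sum_{e\in C}\sigma_eY_e^\pi\Big)^2\le\sum_{(z,j)\in C}\big(8d^\pi(z)m(z)+8Hd^\pi(z)\beta(z)^2\big).$$

By (7), every policy containing $e=(z,j)$ has $2^{-j-1}<d^\pi(z)\le4\cdot2^{-j}$. For one such policy, the anchor computes an estimate $\hat m_e$ of $d^\pi(z)m(z)$ within $1/X$. This costs $\tilde O(ZX^2)$ episodes over all items. For every policy containing $e$,

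$$d^\pi(z)m(z)\le8(\hat m_e+1/X)\le64\,d^\pi(z)m(z)+16/X.$$

Thus (3) holds with $v_e=64(\hat m_e+1/X)+368HX^2\varepsilon$ and $\bar v=O(1+X^4\varepsilon)$.

**Step 4: Evaluation.** Apply Lemma 5.3, at cost $\tilde O(\Gamma'(\varepsilon^{-2}+X^4/\varepsilon))$. Set

$$\hat J(\pi)=V(x_1)+\sum_{e=(z,j)\in I(\pi)}2^j\hat d^\pi(z)\,\hat\nu_e. \tag{9}$$

The coefficients are at most one. Replacing each $\hat\nu_e$ by $\nu_e^{o(e)}$ therefore changes (9) by at most $\varepsilon/16$. The result is $V(x_1)+\sum_z\tilde d(z)\beta(z)$, where

$$\tilde d(z)=\hat d^\pi(z)\,\frac{d^{o(e)}(z)}{\hat d^{o(e)}(z)}\quad\text{if }e=(z,j)\in I(\pi),$$

and $\tilde d(z)=0$ otherwise.

For an item, $\hat d^\pi(z)\le2\hat d^{o(e)}(z)$. By (7), both $\tilde d(z)$ and $d^\pi(z)$ then exceed $\hat d^\pi(z)$ by an amount in $[0,2\lambda d^\pi(z)+4\zeta]$. Any other pair chosen by $\pi$ has $d^\pi(z)\le4\zeta$. Pairs not chosen by $\pi$ contribute nothing. By (8), the remaining error is at most

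$$2\lambda\cdot23X^2\varepsilon+8\zeta X<\varepsilon/16.$$

Adding the costs of the four steps completes the proof. ∎

### A.5 Proof of Theorem 4.3

**The instances.** We adapt the tree and waiting construction of Domingues et al. (2021). Let $W$ be the largest power of two with $2W+2\le S$. Let $H'$ be the largest power of two at most $H/3$, and put $Z'=WH'(A-1)$. Then $H'\ge4$, $WH'\ge X/48$ and $Z'\ge Z/96$.

For a power of two $k\le WH'$, set $k_1=\min\{k,W\}$ and $k_2=k/k_1$. An episode proceeds as follows.

- The agent descends a binary tree to one of $W$ lanes. The first $\log_2k_1$ branchings are fair coin flips. The others follow the parity of its action.
- After one idle step come $H'$ steps, divided into $k_2$ equal windows. Each lane has a waiting state and an active state. On entering window $i$, a waiting agent becomes active with probability $1/(k_2-i+1)$.
- In an active state, action 1 keeps the agent active, except at the end of the window, where it leads to an absorbing losing state. Every other action is an *arm*, leading to either the losing state or an absorbing winning state.
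- The winning state pays $1$ in each of the last $H'$ steps. All other rewards are zero.

This uses at most $S$ states per step, and it fits in the horizon because $\log_2W+1+2H'\le H$.

The coin flips and the activation window form a uniformly distributed *context* with $k$ possible values. Each context has its own $K=Z'/k$ arms. Since $k_1=W$ or $k_2=1$, a policy can select any desired arm in every context.

In the null MDP, all arms win with probability $1/2$. In the MDP indexed by $a^*\in[K]^k$, arm $a^*_x$ of each context $x$ wins with probability $1/2+\Delta$, where $\Delta=5\epsilon/H'$. Pulling such an arm is a *hit*. An $\epsilon$-optimal policy must hit with probability at least $4/5$.

**The terms $Z/g$ and $N/g$.** Take $k=1$, and suppose the special arm is one of $m\ge2$ given arms. We recall the argument of Auer et al. (2002) for a single learner with $n$ episodes. Each hit contributes at most $4\Delta^2$ to the KL divergence from the null MDP. By Pinsker's and Jensen's inequalities, the average probability of identifying the arm is at most $1/m+\sqrt{2\Delta^2n/m}$. Success with probability $0.9$ therefore requires

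$$n\ge0.08\,m/\Delta^2. \tag{10}$$

If the $f$ adversaries stay silent, a single learner can simulate the protocol with $gT$ episodes. Hence $T\ge0.08Z'/(g\Delta^2)$.

Next let $m=\min\{Z',\lfloor N/g\rfloor\}$, and suppose $m\ge2$. Form $m$ disjoint groups of $g-1$ agents, excluding agent 1. Group $j$ always behaves as good agents would if arm $j$ were special. All other agents except agent 1 stay silent.

When arm $j$ is special, this is a valid attack whose good agents are agent 1 and group $j$. A single learner can simulate all the groups without access to the real MDP. So (10) gives $T\ge0.08m/\Delta^2$.

**The term $D$.** Let $k$ be the largest power of two at most $\min\{WH',\sqrt{Z'}\}$. Then $K\ge k\ge2$ and $k=\Omega(D)$. Set $\alpha=1/100$ and $\ell=\ln(400Nk)$. Suppose for contradiction that $T\le c_1k/(\Delta^2\ell^2)$, for a small absolute constant $c_1$.

Our adversaries will fabricate episodes and otherwise follow the protocol. Let the transcript consist of all agents' real or fabricated episodes and the protocol's random choices.

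First run the protocol in the null MDP with all agents good, and draw $a^*$ uniformly and independently. For agent $i$, let $\mathcal L_i$ be the running product of $1+2\Delta\sigma$ over its hits, where $\sigma=1$ for a win and $\sigma=-1$ for a loss. Three bounds hold.

1. By (4), each agent sees each context at most $\bar n=2T/k+\ell$ times, except with total probability $Nke^{-\ell}$.
2. Given such a transcript, an agent's number of hits is a sum over contexts of independent variables in $[0,\bar n]$. Its mean is at most $T/K\le T/k$. By (4), it is at most $Q=2\ell\bar n$, except with probability $e^{-\ell}$.
3. Given $a^*$, an agent's successive signs are independent and uniform. By the maximal Hoeffding inequality, their first $\lfloor Q\rfloor$ partial sums are at most $\sqrt{2Q\ell}$ in absolute value, except with probability $2e^{-\ell}$.

With probability at least $0.99$, therefore, all agents at all times satisfy

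$$|\ln\mathcal L_i|\le2\Delta\sqrt{2Q\ell}+4\Delta^2Q\le\alpha/2.$$

The last inequality holds because $\Delta^2Q\ell\le4c_1+2\Delta^2\ell^3$ is small when $c_0$ and $c_1$ are small. Let $\mathcal E$ be the event that $|\ln\mathcal L_i|\le\alpha/2$ for all agents at all times.

The output is independent of $a^*$, so its expected hit probability is at most $1/2$. By Markov's inequality, with probability at least $3/8-0.01$, the event $\mathcal E$ holds and the output is not $\epsilon$-optimal for $a^*$.

Now run the protocol in the MDP indexed by $a^*$. Make each agent other than agent 1 adversarial independently with probability $\alpha$. The attack is a sequential form of the mixture argument for Huber contamination (see Chen et al., 2016). An adversary generates episodes as in the null MDP, except that on a hit it chooses the sign $\sigma$ with probability

$$\frac12\cdot\frac{1-(1-\alpha)\mathcal L_i(1+2\Delta\sigma)}{1-(1-\alpha)\mathcal L_i}.$$

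For $4\Delta\le\alpha$, this is a probability distribution whenever $\mathcal L_i\le e^{\alpha/2}$. If that condition ever fails, the adversary behaves honestly from then on.

On $\mathcal E$, the factors telescope. Relative to the null experiment, an adversary's episodes have likelihood ratio $(1-(1-\alpha)\mathcal L_i)/\alpha$, and a good agent's have ratio $\mathcal L_i$. Averaged over the adversarial set, the transcript has likelihood ratio

$$\mathcal L_1\prod_{i\ge2}\Big((1-\alpha)\mathcal L_i+1-(1-\alpha)\mathcal L_i\Big)=\mathcal L_1\ge e^{-\alpha/2}.$$

The protocol thus fails with probability at least $e^{-\alpha/2}(3/8-0.01)>0.3$.

On the other hand, more than $f$ agents are adversarial with probability at most $\alpha N/f\le0.04$. The protocol's guarantee limits its failure probability to $0.14$, a contradiction. Hence $T=\Omega(D/(\Delta^2\ell^2))$.

If $\lfloor N/g\rfloor<2$, this last bound also covers the term $N/g$. Finally, $\max\{Z/g,\min\{Z,N/g\},D\}\ge\Gamma/3$ and $\Delta=\Theta(\epsilon/H)$, which proves the theorem. ∎

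### A.6 Proof of Theorem 4.7

We use importance sampling within a trust region (see Metelli et al., 2018). Set $\kappa=\mu/(3B)$ and $\Delta=\kappa\epsilon/6$.

At the current parameter $\theta$, take a $(\Delta/B)$-net of the closed ball of radius $1/B$, with at most $(3/\Delta)^d$ points. For each net point $\theta'$, let $W_{\theta'}=\prod_h\pi_{\theta'}(a_h|s_h)/\pi_\theta(a_h|s_h)$. Let $\phi_{\theta'}$ be the return multiplied by $W_{\theta'}-1$. Its mean under $\pi_\theta$ is $J(\theta')-J(\theta)$.

Throughout the ball $W_{\theta'}\le e$, so $|\phi_{\theta'}|\le2$. Writing $\theta_u=\theta+u(\theta'-\theta)$, we have

$$W_{\theta'}-1=\int_0^1W_{\theta_u}\langle\psi_{\theta_u},\theta'-\theta\rangle\,du.$$

Jensen's inequality and a change of measure give $\mathbb E_\theta\phi_{\theta'}^2\le e\Lambda/B^2$.

Estimate all these means within $\Delta$ by Lemma 5.1, and move to the net point with the largest estimate. This costs

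$$\tilde O\left(\Big(1+\frac dg\Big)\Big(\frac{\Lambda}{\mu^2\epsilon^2}+\frac{B}{\mu\epsilon}\Big)\right)$$

episodes per agent. Since $J$ is $B$-Lipschitz, the new value is within $3\Delta=\kappa\epsilon/2$ of the maximum over the ball.

Let $G(\theta)=(J^*-\varepsilon_0-J(\theta))_+$. We claim that the ball contains a point $\theta'$ with $G(\theta')\le(1-\kappa)G(\theta)$. To see this, maximize

$$J(\theta')-\tfrac13\mu G(\theta)\|\theta'-\theta\|$$

over the ball. A maximizer on the boundary has $J(\theta')\ge J(\theta)+\kappa G(\theta)$. An interior maximizer has $\|\nabla J(\theta')\|\le\mu G(\theta)/3$, so gradient domination gives $G(\theta')\le G(\theta)/3$. The claim holds in both cases.

Successive iterates therefore satisfy $G_{i+1}\le(1-\kappa)G_i+\kappa\epsilon/2$. Since $G_0\le1$, we reach $G\le\epsilon$ after $\lceil\kappa^{-1}\ln(2/\epsilon)\rceil$ iterations. Dividing $\delta$ equally among the iterations and adding their costs completes the proof. ∎
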